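# Large Deviations for Constrained Stochastic Approximations on Clarke Regular Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G\subset R^d$ be compact, not necessarily convex, and consider the projected algorithm $X_{j+1}\in\Pi_G(X_j+\epsilon Y_j)$ with bounded random increments $Y_j$. For convex $G$, Dupuis and Kushner found its action functional as $\epsilon\to0$. We determine how far their formula extends. Consider noises that have a conditional limiting log moment generating function and are well spread about the origin. The formula gives the large deviations bounds for all such noises and all convergent initial conditions if and only if $G$ is Clarke regular. If $G$ is regular and quasiconvex, the spread condition can be weakened to finite cost for all small velocities. In both cases the noise may depend on the state, the limit dynamics need not have unique solutions, and we obtain the mean escape time from a neighborhood of an attracting point. For exogenous noise with a differentiable limiting log moment generating function, a one-sided Osgood condition on $G$ and the drift suffices, however degenerate the noise is.

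## I. Introduction

Let $G\subset R^d$ be nonempty and compact, and let $\Pi_G(y)$ be the set of points of $G$ nearest to $y$. Let $Y_j$ be random vectors with $|Y_j|\le K$, typically of the form $b(X_j,\xi_j)$. We study the algorithm

$$X_{j+1}\in\Pi_G(X_j+\epsilon Y_j),\qquad X_0\in G,\tag{1.1}$$

and its piecewise linear interpolation $x^\epsilon(\cdot)$, with $x^\epsilon(j\epsilon)=X_j$. The quantities of interest are

$$\lim_\epsilon\epsilon\log P\{x^\epsilon(\cdot)\in A\},\qquad \lim_\epsilon\epsilon\log E\tau_D^\epsilon,\tag{1.2}$$

where $A$ is a set of paths and $\tau_D^\epsilon$ is the escape time from a set $D$.

Dupuis and Kushner [1, Theorem 4] obtained the action functional when $G$ is a convex body and $b$ is Lipschitz. Their noise is exogenous, and its asymptotic covariance is positive definite apart from a fixed zero block. Convex sets were studied further in [2]. State-dependent noise [3], [4] and nonconvex objectives [5] have been treated for unconstrained algorithms. For reflected diffusions there are results in smooth domains [6], [7] and in convex ones [8]. With nonconvex constraints, convergence theorems are available [9], but we know of no earlier large deviations principle for (1.1).

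Nonconvex constraints are common. If $G=\{x:q_i(x)\le0,\ i\le k\}$, with $C^1$ functions $q_i$ satisfying the Mangasarian–Fromovitz condition, then $G$ is regular in the sense of Clarke. On a regular set the projected differential equation has solutions [10], but they need not be unique [11]. The path is then not a continuous function of the accumulated noise, so the contraction principle does not apply.

We show that Clarke regularity is nevertheless the exact condition for the formula of [1], over a class of well spread noises and with convergent initial conditions. Two further cases ask more of $G$ and less of the noise. One of them contains Theorem 4 of [1], without its covariance hypothesis.

The lower bound on a general regular set is proved at the scale of a single step. At that scale $G$ is close to its tangent cone, which is convex. For most of the time we hold the iterates within $O(\epsilon)$ of the target path, and we show that doing so adds little to the cost. To start the procedure we prove that nearby points of a regular set are joined by short curves in the set. Alternating between blocks of tilted noise and cheap connecting moves is a familiar device for processes with discontinuous statistics [13]. The upper bound and the Osgood case adapt the usual freezing and monotonicity arguments [1], [17].

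Section II gives the assumptions and describes the result. Section III contains the deterministic estimates, and Section IV the properties of the action functional and the noise. Section V proves the large deviations theorem and its converse. The escape time is treated in Section VI, and Section VII gives counterexamples to weaker hypotheses.

## II. Formulation, Assumptions and Definitions

For each $\epsilon$ there is a filtration $\{\mathcal F_j\}$ such that $X_j$ and $Y_{j-1}$ are $\mathcal F_j$-measurable. Subject to this, ties in (1.1) may be broken in any way. We write $X_0^\epsilon\to x$ if $\operatorname{ess\,sup}|X_0-x|\to0$ as $\epsilon\to0$, and we allow $\epsilon$ to run through a sequence. Let $y^\epsilon(\cdot)$ be the piecewise linear interpolation of $\epsilon\sum_{i<j}Y_i$. The space $C[0,T]$ of continuous $R^d$-valued paths carries the sup norm $\|\cdot\|$.

**The constraint set.** The tangent cone $\mathcal T(x)$ consists of all limits of $(y_k-x)/h_k$ with $y_k\in G$ and $h_k\downarrow0$. The normal cone $\mathcal N(x)$ is its polar. Equivalently, $\nu\in\mathcal N(x)$ if $\nu\cdot(y-x)\le o(|y-x|)$ for $y\in G$. The nearest point property gives

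$$Z_j:=Y_j-(X_{j+1}-X_j)/\epsilon\in\mathcal N(X_{j+1}),\qquad |Z_j|\le K.\tag{2.1}$$

Thus $x^\epsilon$ is $2K$-Lipschitz. If a $G$-valued path $\phi$ is differentiable at an interior time $t$, then

$$\pm\dot\phi(t)\in\mathcal T(\phi(t)),\qquad \dot\phi(t)\perp\mathcal N(\phi(t)).\tag{2.2}$$

The set $G$ is (Clarke) *regular* if the graph of $\mathcal N$ is closed. Regular sets have the following properties [14, Corollaries 6.29 and 6.30].

* (G1) Each $\mathcal T(x)$ is a closed convex cone.
* (G2) If $x_k\to x$ in $G$, every vector in $\mathcal T(x)$ is a limit of vectors in $\mathcal T(x_k)$.
* (G3) For all $x\in G$ and $R<\infty$, as $h\downarrow0$,
$$\delta_R(h,x):=\sup_{|u|\le R}\big|\operatorname{dist}(u,(G-x)/h)-\operatorname{dist}(u,\mathcal T(x))\big|\to0.$$

Let $d_G(x,y)$ be the infimum of the lengths of curves in $G$ from $x$ to $y$. We call $G$ *quasiconvex* if $d_G(x,y)\le\kappa|x-y|$ on $G\times G$ for some $\kappa$.

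**The action functional.** Throughout, $H(\alpha,x)$ is continuous on $R^d\times G$, convex and $K$-Lipschitz in $\alpha$, and $H(0,x)=0$. Define

$$L(v,x)=\sup_\alpha[\alpha\cdot v-H(\alpha,x)],\qquad L_G(\beta,x)=\inf_{\nu\in\mathcal N(x)}L(\beta+\nu,x),\tag{2.3}$$

$$S_G(T,\phi)=\int_0^TL_G(\dot\phi,\phi)\,dt\tag{2.4}$$

for absolutely continuous $G$-valued $\phi$. Put $S_G=\infty$ for all other paths. The function $L$ is nonnegative, lower semicontinuous (l.s.c.) and convex in $v$, and it is infinite for $|v|>K$. For regular $G$, (2.2) shows that $v-\dot\phi\in\mathcal N(\phi)$ exactly when $\dot\phi$ is the projection of $v$ onto $\mathcal T(\phi)$. Hence for convex $G$, (2.4) is the functional of [1].

We say that $S_G$ is an *action functional* for (1.1) if its level sets are compact and, for every $T>0$, every Borel set $A\subset C[0,T]$ and all initial conditions $X_0^\epsilon\to x$,

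$$\begin{aligned}-\inf_{\phi\in A^\circ,\ \phi(0)=x}S_G(T,\phi)&\le\liminf_\epsilon\epsilon\log P\{x^\epsilon\in A\}\\&\le\limsup_\epsilon\epsilon\log P\{x^\epsilon\in A\}\le-\inf_{\phi\in\bar A,\ \phi(0)=x}S_G(T,\phi).\end{aligned}\tag{2.5}$$

**Assumptions.** We use the following conditions in several combinations.

**(A1)** $Y_j=b(X_j,\xi_j)$, where the law of $\{\xi_j\}$ does not depend on $\epsilon$. The function $b$ is measurable, bounded by $K$, and continuous in $x$ uniformly in $\xi$. For every finite family $(\alpha_i,x_i)_{i<k}$,
$$\lim_n\frac1n\log E\exp\sum_{i=0}^{k-1}\sum_{j=in}^{in+n-1}\alpha_i\cdot b(x_i,\xi_j)=\sum_{i=0}^{k-1}H(\alpha_i,x_i).$$

**(A2)** Put $\Sigma_{m,n}=\sum_{j=m}^{m+n-1}Y_j$ and $H_{m,n}(\alpha)=n^{-1}\log E[e^{\alpha\cdot\Sigma_{m,n}}\mid\mathcal F_m]$, using a regular conditional distribution. For each $\alpha$,
$$\lim_n\limsup_\epsilon\ \sup_m\ \operatorname{ess\,sup}|H_{m,n}(\alpha)-H(\alpha,X_m)|=0.$$

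**(A3)** There is a continuous increasing $\omega$ with $\omega(0)=0$ and $\int_0^1ds/\omega(s)=\infty$ such that, with $\chi(s)=s\omega(s)$,
$$\nu\cdot(y-x)\le|\nu|\chi(|y-x|),\qquad (b(y,\xi)-b(x,\xi))\cdot(y-x)\le\chi(|y-x|)$$
for all $x,y\in G$, $\nu\in\mathcal N(x)$ and $\xi$.

**(A4)** For each $x\in G$, $L(\cdot,x)$ is finite in a neighborhood of the origin.

**(A5)** There are $\theta,p>0$ such that $P\{|Y_j-w|\le\theta\mid\mathcal F_j\}\ge p$ for all $\epsilon$, all $j$ and all $\mathcal F_j$-measurable $w$ with $|w|\le3\theta$.

We treat three cases.

* **Case 1.** (A1) and (A3) hold, and $H(\cdot,x)$ is differentiable.
* **Case 2.** $G$ is regular and quasiconvex, and (A2) and (A4) hold.
* **Case 3.** $G$ is regular, and (A2), (A4) and (A5) hold.

The main result, Theorem 5, states that $S_G$ is an action functional in each case, and that regularity is necessary in Case 3.

The first inequality in (A3) passes to limits, so $G$ is regular in Case 1 too. For Lipschitz $b$, (A3) holds on convex sets and on all sets of positive reach, such as spheres and Stiefel manifolds. The hypotheses of [1, Theorem 4] therefore imply Case 1.

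The sets of Case 2 include every connected compact set given by $C^1$ equalities and inequalities under the Mangasarian–Fromovitz condition [12, Theorem 3.14]. Case 3 also allows sets with tangent branches.

Condition (A2) is of the type used in [1, Section VI] and [3]. For $b$ bounded and continuous as in (A1), it holds when the $\xi_j$ are i.i.d. By the Perron–Frobenius theorem it also holds for a finite chain whose transition matrix is irreducible and depends continuously on the current iterate. Conditions (A4) and (A5) allow finitely valued noise. They can always be arranged by adding independent noise that is uniform on a large ball.

## III. Local Approximations on a Regular Set

In this section $G$ is regular, and all statements are deterministic.

**Lemma 1.** *Let $\psi_k:[0,T]\to G$ converge uniformly to a continuous $\phi$. Let $\nu_k$ be measurable and uniformly bounded, with $\nu_k(t)\in\mathcal N(\psi_k(t))$ a.e. If $\int_0^t\nu_k\,ds\to V(t)$ for all $t$, then $\dot V\in\mathcal N(\phi)$ a.e.*

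**Proof.** The function $V$ is Lipschitz. Fix $\eta>0$ and a time $t$ at which $V$ is differentiable. Since the graph of $\mathcal N$ is closed, $\nu_k(s)$ lies in the closed $\eta$-neighborhood of $\mathcal N(\phi(t))$ for large $k$ and almost all $s$ near $t$. This neighborhood is convex, so it contains $(V(t+h)-V(t))/h$ for small $h$. Let $h\to0$ and then $\eta\to0$. Q.E.D.

Call a pair $(\phi,y)$ of Lipschitz paths *admissible* if $\phi$ is $G$-valued and $\dot y-\dot\phi\in\mathcal N(\phi)$ a.e. By (2.1) and Lemma 1, every uniform limit of realizations of $(x^\epsilon,y^\epsilon)$, as $\epsilon\to0$, is admissible.

In particular, take $Y_j=f(X_j)$ with $f$ continuous. The Arzelà–Ascoli theorem then recovers the fact [10] that

$$\dot z=f(z)-\nu,\qquad\nu(t)\in\mathcal N(z(t)),\tag{3.1}$$

has a solution on $[0,\infty)$ from each point of $G$. By Lemma 1, locally uniform limits of solutions are solutions. By (2.2), both $|\dot z|$ and $|\nu|$ are at most $|f(z)|$.

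Let $\beta(v,x)$ be the projection of $v$ onto $\mathcal T(x)$. Then $v-\beta(v,x)$ lies in $\mathcal N(x)$ and is orthogonal to $\beta(v,x)$. Call a compact set $\mathcal E\subset R^d\times G$ *uniform* if $\beta$ is continuous on $\mathcal E$ and, for each $R$, the convergence in (G3) is uniform over $(v,x)\in\mathcal E$. Every singleton is uniform.

**Lemma 2.** *Let $\mathcal E$ be uniform. Let $(v,x)\in\mathcal E$, and let $z$ be any solution of (3.1) with $f\equiv v$ and $z(0)=x$. Then, uniformly over these choices,*
$$\int_0^h|\dot z-\beta(v,x)|^2dt=o(h),\qquad z(h)=x+h\beta(v,x)+o(h).$$

**Proof.** Write $\beta=\beta(v,x)$ and $\nu_0=v-\beta$. Since $\nu_0\perp\beta$ and $\nu\perp\dot z$,
$$|\dot z-\beta|^2=(\nu_0-\nu)\cdot(\dot z-\beta)=\nu_0\cdot\dot z+\nu\cdot\beta.$$
The vector $u=(z(h)-x)/h$ is bounded and lies in $(G-x)/h$. So the integral of the first term is
$$h\,\nu_0\cdot u\le h|\nu_0|\operatorname{dist}(u,\mathcal T(x))=o(h).$$

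For the second term, suppose that $(v_k,x_k)\to(v,x)$ in $\mathcal E$, that $z_k\to x$, and that $\nu_k\in\mathcal N(z_k)$ converge to $\bar\nu$. Then $\bar\nu\in\mathcal N(x)$, so $\nu_k\cdot\beta(v_k,x_k)\to\bar\nu\cdot\beta(v,x)\le0$. By compactness, $\nu(t)\cdot\beta\le o(1)$ uniformly for $t\le h$. This proves the first assertion, and the Schwarz inequality gives the second. Q.E.D.

A connected regular set need not be quasiconvex [12, Example 3.7]. The following weaker property always holds.

**Theorem 1.** *If $G$ is regular and $x_k\to x$ in $G$, then $d_G(x_k,x)\to0$.*

**Proof.** *Part 1.* We first treat a limit point $w$ at which $\mathcal T(w)$ is a linear subspace. For $z\in G$ near $w$ and $\nu\in\mathcal N(z)$,
$$|\nu\cdot(z-w)|\le\tfrac12|\nu||z-w|.$$
Otherwise a passage to the limit would give non-orthogonal vectors in $\mathcal N(w)$ and $\mathcal T(w)$. Solve (3.1) with $f(z)=w-z$, starting near $w$. Then $\frac d{dt}|z-w|^2\le-|z-w|^2$ and $|\dot z|\le|z-w|$. Hence $d_G(z(0),w)\le2|z(0)-w|$.

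*Part 2.* Suppose the theorem is false. Passing to a subsequence, we have $d_G(x_k,x)>2\delta>0$ for all $k$. Let $A$ be the set of $y\in G$ for which, along some subsequence, there are $y_k\to y$ with $\sup_kd_G(x_k,y_k)<\delta$. Then $x\in A$, and $d_G(x,y)<\delta$ for $y\in A$ by the Arzelà–Ascoli theorem.

It suffices to find $w\in A$ such that $\mathcal T(w)$ is a subspace. Indeed, for the associated points $w_k\to w$ and large $k$, Part 1 then gives the contradiction
$$d_G(x_k,x)\le d_G(x_k,w_k)+d_G(w_k,w)+d_G(w,x)<2\delta.$$

Choose $y\in A$ for which $m=\dim\mathcal T(y)$ is largest. If $m=0$ we are done. Otherwise take $\beta$ in the relative interior of $\mathcal T(y)$, and solve (3.1) with $f\equiv\beta$ from each $y_k$. A subsequence of these solutions converges to a solution $z$ starting at $y$. All speeds are at most $|\beta|$, so $z(t)\in A$ for small $t$. By Lemma 2 there are times $t_i\downarrow0$ at which $\beta_i=\dot z(t_i)$ exists and $\beta_i\to\beta$. Put $C_i=\mathcal T(z(t_i))$. For large $i$ we have $\dim C_i\le m$ and $\pm\beta_i\in C_i$.

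Take an $m$-dimensional simplex in $\mathcal T(y)$ with barycenter $\beta$. By (G2), its vertices are limits of points of $C_i$. For large $i$ these points are affinely independent, so their affine hull is the linear span of $C_i$. The barycentric coordinates of $\beta_i$ converge to those of $\beta$, and are thus eventually positive. So $\beta_i$ lies in the relative interior of $C_i$. Since $-\beta_i\in C_i$, so does the origin. Hence $C_i$ is a subspace, and we take $w=z(t_i)$. Q.E.D.

Next we describe the response of (1.1) to increments that average to $v$. Let $\Gamma(m,N,v,\eta)$ denote the condition

$$\max_{k\le N}\Big|\sum_{j=m}^{m+k-1}(Y_j-v)\Big|\le\eta N.\tag{3.2}$$

Given $\theta>0$, a *chain* with $k$ links is a sequence $z_0,\dots,z_k$ in $G$ with $|z_{i+1}-z_i|\le\theta\epsilon$.

**Lemma 3.** *Let $\mathcal E$ be uniform, with $|v|\le K$ on $\mathcal E$, and let $\zeta,\theta>0$. The following statements hold uniformly over $(v,x)\in\mathcal E$, with $\beta=\beta(v,x)$.*

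*(a) For each small $h>0$ there is $\sigma>0$ with this property. If $\epsilon\le\sigma$, $N=\lfloor h/\epsilon\rfloor$, $|X_m-x|\le\sigma$ and $\Gamma(m,N,v,\sigma)$ holds, then $|X_{m+N}-x-h\beta|\le\zeta h$.*

*(b) There is $\eta>0$ such that, for each large fixed $N$, the following holds for small $\epsilon$. Suppose that $|X_m-x|\le2\theta\epsilon$ and $\Gamma(m,N,v,\eta)$ holds. Then $X_{m+N}$ is joined by a chain with at most $\zeta N$ links to any $z\in G$ with $|z-x-N\epsilon\beta|\le\theta\epsilon/4$.*

**Proof.** Take $m=0$.

(a) Let $h$ be so small that the second error in Lemma 2 is less than $\zeta h$. Suppose there are counterexamples with $\sigma\to0$. A subsequence of them converges to a solution of (3.1) with $f\equiv v$ and $z(0)=x$, for some $(v,x)\in\mathcal E$. Since $\beta$ is continuous on $\mathcal E$, this solution has $|z(h)-x-h\beta|\ge\zeta h$, a contradiction.

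(b) Let $\Pi$ be the projection onto the convex cone $\mathcal T(x)$. Put
$$U_j=(X_j-x)/\epsilon,\qquad V_0=\Pi U_0,\qquad V_{j+1}=\Pi(V_j+Y_j).$$
For fixed $N$, the $U_j$ with $j\le N$ are bounded. We claim that $U_N-V_N\to0$ uniformly as $\epsilon\to0$.

To see this, put $u=U_j+Y_j$ and $u'=\Pi U_{j+1}$. The point $U_{j+1}$ is nearest to $u$ in $(G-x)/\epsilon$. So (G3) gives $|u'-U_{j+1}|=o(1)$ and $|u-u'|\le|u-\Pi u|+o(1)$. By convexity,
$$|u'-\Pi u|^2\le|u-u'|^2-|u-\Pi u|^2=o(1).$$
Thus $U_{j+1}=\Pi(U_j+Y_j)+o(1)$. Also $U_0-V_0=o(1)$ and $\Pi$ is nonexpansive, which proves the claim.

Now let $e_j=V_j-j\beta$, so that $|e_0|\le2\theta$ and $|e_{j+1}-e_j|\le2K$. Since $\Pi(j\beta+v)=(j+1)\beta$,
$$|e_{j+1}|^2\le|e_j+Y_j-v|^2\le|e_j|^2+2e_j\cdot(Y_j-v)+4K^2.$$
Summation by parts and (3.2) give
$$|e_N|^2\le4\theta^2+2\eta N(2\theta+4KN)+4K^2N.$$
Choose $\eta$ with $8K\eta<(\zeta\theta/4)^2$. Then $|e_N|\le\zeta\theta N/4$ for large $N$.

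The segment from $V_N$ to $N\beta$ lies in $\mathcal T(x)$. Divide it into $\lceil\zeta N/2\rceil\le\zeta N$ pieces of length at most $\theta/2$. Replace its endpoints by $U_N$ and $(z-x)/\epsilon$, and replace the other division points by nearest points of $(G-x)/\epsilon$. For small $\epsilon$, no point moves by more than $\theta/4$. Undoing the scaling gives the chain. Q.E.D.

## IV. Properties of $S_G(T,\phi)$ and of the Noise

**Theorem 2.** *Let $G$ be regular. Then $S_G(T,\cdot)$ has compact level sets. If $S_G(T,\phi)<\infty$, then $\phi$ is $K$-Lipschitz and there is a measurable $v(\cdot)$ with*

$$v-\dot\phi\in\mathcal N(\phi),\qquad L(v,\phi)=L_G(\dot\phi,\phi)\quad\text{a.e.}\tag{4.1}$$

**Proof.** Only those $\nu$ with $|\beta+\nu|\le K$ matter in (2.3). Since $L$ is l.s.c. and $\mathcal N$ has a closed graph, the infimum is attained and $L_G$ is jointly l.s.c. It is convex in $\beta$ because $L(\cdot,x)$ and $\mathcal N(x)$ are convex. Minimizers of an l.s.c. function with measurable parameters can be selected measurably [14, Theorem 14.37], and this gives (4.1). By (2.2), $|\dot\phi|\le|v|\le K$.

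The integral of a nonnegative l.s.c. integrand that is convex in the velocity is l.s.c. under uniform convergence of paths and weak $L^1$ convergence of velocities [15]. Together with the Arzelà–Ascoli theorem, this shows that the level sets are compact. Q.E.D.

Let $\mathcal O$ be the set of $(v,x)\in R^d\times G$ such that $L(\cdot,x)$ is finite near $v$.

**Lemma 4.** *The set $\mathcal O$ is relatively open, and $L$ is bounded on its compact subsets. Assume (A2), and let $\mathcal E\subset\mathcal O$ be compact and $0<\gamma\le1$. There is $\rho>0$ such that for each $\eta>0$ there are $N_0$ and $\epsilon_0>0$ for which*
$$P\{\Gamma(m,N,v,\eta)\mid\mathcal F_m\}\ge e^{-N(L(v,x)+\gamma)}\quad\text{on }\{|X_m-x|\le\rho\},$$
*for all $m$, all $(v,x)\in\mathcal E$, all $\epsilon\le\epsilon_0$ and all $N$ with $N_0\le N\le\rho/\epsilon$.*

**Proof.** The function $\Psi(\alpha)=\alpha\cdot v-H(\alpha,x)$ is concave and vanishes at $0$. If $(v,x)\in\mathcal O$, it tends to $-\infty$ with $|\alpha|$, so $\Psi<-1$ on some sphere $|\alpha|=R$. This inequality persists under small changes of $(v,x)$. By concavity it also holds outside the sphere, so it implies $L(v,x)\le(|v|+K)R$. This proves the first assertions, and shows that one $R$ serves for all of $\mathcal E$.

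Choose $\rho$ so that $|H(\alpha,y)-H(\alpha,x)|\le\gamma/8$ when $|\alpha|\le R$ and $|y-x|\le(1+2K)\rho$. The functions in (A2) are $K$-Lipschitz in $\alpha$, so the convergence there is uniform on $|\alpha|\le R$. We can therefore fix $n$ and $\epsilon_0$ so that, on $\{|X_m-x|\le\rho\}$,

$$|H_{i,n}(\alpha)-H(\alpha,x)|\le\gamma/4\qquad(|\alpha|\le R,\ m\le i\le m+N).\tag{4.2}$$

Condition on an arbitrary $\mathcal F_m$-measurable subset of this event with positive probability, and continue to write $P$.

Put $\lambda=\eta/(3R)$, and let $i$ run over $m,m+n,\dots$ with $i+n\le m+N$. Let $\alpha_i$ be the unique maximizer of
$$\alpha\cdot v-H_{i,n}(\alpha)-\lambda|\alpha|^2/2.$$
It is $\mathcal F_i$-measurable. By (4.2) this function is negative on $|\alpha|=R$, so $|\alpha_i|<R$. Define a probability $Q$ by
$$\frac{dQ}{dP}=\prod_i\exp\big(\alpha_i\cdot\Sigma_{i,n}-nH_{i,n}(\alpha_i)\big).$$
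Then $E_Q[\Sigma_{i,n}\mid\mathcal F_i]=n\nabla H_{i,n}(\alpha_i)=n(v-\lambda\alpha_i)$. With (4.2), this gives
$$E_Q\log(dQ/dP)\le N(L(v,x)+\gamma/4).$$

Each sum in (3.2) splits into three parts: a $Q$-martingale formed from complete blocks, a drift of size at most $N\lambda R=\eta N/3$, and an incomplete block of size at most $2Kn$. For $N\ge6Kn/\eta$, Doob's inequality gives $Q(\Gamma)\ge1-9nK^2/(\eta^2N)$. The entropy inequality
$$Q(\Gamma)\log\frac1{P(\Gamma)}\le E_Q\log\frac{dQ}{dP}+\log2$$
now yields the result for large $N$, because $L$ is bounded on $\mathcal E$. Q.E.D.

Under (A4), Lemma 4 and the compactness of $G$ provide $r,M>0$ with

$$(v,x)\in\mathcal O\quad\text{and}\quad L(v,x)\le M\qquad(|v|\le r,\ x\in G).\tag{4.3}$$

The next two lemmas supply the connecting moves. Their estimates, like that of Lemma 4, hold for every $m$. They therefore hold also when $m$ is a finite stopping time.

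**Lemma 5.** *In Case 2 there is $c<\infty$ such that, for each $z\in G$ and $\sigma>0$, all small $\epsilon$ and all $m$,*
$$P\big\{|X_{m+k}-z|\le\sigma\text{ for some }0\le k\le c|X_m-z|/\epsilon\ \big|\ \mathcal F_m\big\}\ge e^{-c|X_m-z|/\epsilon}.$$

**Proof.** The function $u=d_G(\cdot,z)$ is $\kappa$-Lipschitz on $G$. Put $F=\{y\in G:|y-z|\ge\sigma\}$ and $\zeta=r/(6\kappa)$.

Given $y\in F$, let $g$ be a shortest curve from $y$ to $z$, run at speed $r$. Along some sequence $h\downarrow0$, the quotients $(g(h)-y)/h$ converge to a vector $v\in\mathcal T(y)$ with $|v|\le r$. Note that $\beta(v,y)=v$. Choose $h=h_y$ in this sequence so small that $|g(h)-y-hv|\le\zeta h$, that Lemma 3(a) applies to $\{(v,y)\}$, and that $h\le\rho$ in Lemma 4 for this singleton and $\gamma=1$.

These lemmas give a ball $B_y$ about $y$, of radius at most $\zeta h$, with the following property. Let $\epsilon$ be small, $N=\lfloor h/\epsilon\rfloor$ and $X_m\in B_y$. Then with conditional probability at least $e^{-(M+1)h/\epsilon}$ we have $|X_{m+N}-g(h)|\le2\zeta h$, and hence
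$$u(X_{m+N})\le u(y)-rh+2\kappa\zeta h\le u(X_m)-rh/2.$$

Cover $F$ by finitely many of these balls, and repeat the move as long as the iterate is in $F$. Since $u\ge0$, the values of $h$ in any run of successful moves add up to at most $2u(X_m)/r\le2\kappa|X_m-z|/r$. Successive conditioning gives the result with $c=2\kappa(M+1)/r$. Q.E.D.

**Lemma 6.** *Assume (A5). Let $z_0,\dots,z_k$ be an $\mathcal F_m$-measurable chain. On $\{|X_m-z_0|\le2\theta\epsilon\}$,*
$$P\{|X_{m+k}-z_k|\le2\theta\epsilon\mid\mathcal F_m\}\ge p^k.$$

**Proof.** Apply (A5) with $w=(z_1-X_m)/\epsilon$. With conditional probability at least $p$, the point $X_m+\epsilon Y_m$ is within $\theta\epsilon$ of $z_1\in G$. Each of its nearest points in $G$ is then within $2\theta\epsilon$ of $z_1$. Repeat the argument. Q.E.D.

The chains with $k$ links form a compact set. So a chain from a random point to a fixed one can be selected measurably whenever it exists.

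## V. The Large Deviations Theorem for $x^\epsilon(\cdot)$

**Theorem 3.** *Let $G$ be regular, and assume (A1) or (A2). Then the upper bound in (2.5) holds.*

**Proof.** Let $a$ be smaller than the infimum on the right of (2.5). The pairs $(x^\epsilon,y^\epsilon)$ lie in a fixed compact set of Lipschitz pairs. So it suffices to find, for each pair $(\phi,y)$ in that set with $\phi\in\bar A$, a $\delta>0$ such that
$$\limsup_\epsilon\epsilon\log P(B)\le-a,\qquad B=\{\|x^\epsilon-\phi\|+\|y^\epsilon-y\|<\delta\}.$$
If $\phi(0)\ne x$ or the pair is not admissible, then $P(B)=0$ for small $\delta$ and $\epsilon$.

Otherwise $\int_0^TL(\dot y,\phi)\,dt\ge S_G(T,\phi)>a$. Then there is a step function $\alpha(\cdot)$, on a partition of $[0,T]$ into equal intervals, with
$$J:=\int_0^T[\alpha\cdot\dot y-H(\alpha,\phi)]\,dt>a.$$
To obtain it, restrict the supremum in (2.3) to increasing finite sets that contain $0$ and have dense union. Monotone convergence gives a bounded measurable $\alpha$ with this property, which we approximate boundedly a.e. by step functions.

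Fix $\gamma>0$ with $J-2\gamma>a$. We construct random variables $W$ such that, for small $\delta$ and $\epsilon$,

$$\epsilon\log Ee^W\le\gamma,\qquad\epsilon W\ge J-\gamma\ \text{ on }B.\tag{5.1}$$

Chebyshev's inequality then finishes the proof.

Under (A1), refine the partition to $k$ intervals of length $\Delta$. Put $n=\lfloor\Delta/\epsilon\rfloor$, $\alpha_i=\alpha(i\Delta)$, $x_i=\phi(i\Delta)$ and
$$W=\sum_{i<k}\ \sum_{j=in}^{in+n-1}[\alpha_i\cdot b(x_i,\xi_j)-H(\alpha_i,x_i)].$$
The first part of (5.1) follows from (A1). On $B$ we have $|X_j-x_i|\le\delta+3K\Delta$ in the $i$th block, for small $\epsilon$. Hence $b(x_i,\xi_j)$ is uniformly close to $Y_j$, and the second part follows on taking $k$ large and then $\delta$ small.

Under (A2), fix $n$ so that the error in (A2) is below $\gamma/T$, for small $\epsilon$, at the finitely many values of $\alpha(\cdot)$. Put
$$W=\sum_i[\alpha(i\epsilon)\cdot\Sigma_{i,n}-nH(\alpha(i\epsilon),X_i)],$$
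summed over the multiples $i$ of $n$ with $(i+n)\epsilon\le T$. Successive conditioning gives the first part of (5.1). The second holds because $\alpha$ is a step function and $H$ is continuous. Q.E.D.

**Theorem 4.** *Assume Case 1, 2 or 3. Let $X_0^\epsilon\to x=\phi(0)$ and $S_G(T,\phi)<\infty$. Then for every $\delta>0$,*
$$\liminf_\epsilon\epsilon\log P\{\|x^\epsilon-\phi\|<\delta\}\ge-S_G(T,\phi).$$

**Proof.** Take $v$ from (4.1), and put $\ell(t)=L(v(t),\phi(t))$.

*Part 1. Case 1.* Divide $[0,T]$ into $k$ intervals $I_i$ of length $\Delta$. Choose points $s_i\in I_i$ so that the step functions with values $(v(s_i),\ell(s_i))$ converge to $f=(v,\ell)$ in $L^1$ as $k\to\infty$. This is possible because, for uniformly distributed $s_i$, the mean $L^1$ error is
$$\Delta^{-1}\sum_i\iint_{I_i\times I_i}|f(s)-f(t)|\,ds\,dt\to0.$$

Put $n=\lfloor\Delta/\epsilon\rfloor$, and let $B_k$ be the event
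$$\Big|\frac1n\sum_{j=in}^{in+n-1}b(\phi(s_i),\xi_j)-v(s_i)\Big|<\frac1k\quad\text{for all }i<k.$$
By (A1), the vector of these averages has a finite differentiable limiting log moment generating function. The Gärtner–Ellis theorem [16, Theorem 2.3.6] gives the lower bound with its Legendre transform as the rate:

$$\liminf_\epsilon\epsilon\log P(B_k)\ge-\Delta\sum_i\ell(s_i).\tag{5.2}$$

Put $W(t)=\int_0^t[b(\phi(s),\xi_{\lfloor s/\epsilon\rfloor})-v(s)]\,ds$. By the choice of the $s_i$ and the continuity of $b$, there are $\eta_k\to0$ such that $\|W\|\le\eta_k$ on $B_k$ for small $\epsilon$.

Let $e=x^\epsilon-\phi$ and $\nu=v-\dot\phi$, so that $|\nu|\le K$. For $j\epsilon<t<(j+1)\epsilon$,
$$\dot e=[b(X_j,\xi_j)-b(\phi,\xi_j)]-Z_j+\nu+\dot W.$$
Both $X_j-\phi(t)$ and $X_{j+1}-\phi(t)$ equal $e(t)+O(\epsilon)$. By (2.1) and (A3), the inner product of $e$ with the first three terms is at most $(1+2K)\chi(|e|)+o(1)$. Integrating $e\cdot\dot W$ by parts, we get on $B_k$
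$$|e(t)|^2\le2\eta_k(\operatorname{diam}G+3KT)+o(1)+2(1+2K)\int_0^t\chi(|e|)\,ds.$$
Since $\int_0^1du/\chi(\sqrt u)=\infty$, the Bihari–Osgood inequality gives $\|e\|<\delta$ on $B_k$ for large $k$ and small $\epsilon$. Let $k\to\infty$ in (5.2).

*Part 2. Preparation for Cases 2 and 3.* For $0<\lambda<1$, consider the path $\phi(\lambda t)$ with the control $\lambda v(\lambda t)$. The first relation in (4.1) is preserved. By (4.3) and convexity, the new control and path lie in $\mathcal O$ a.e., and their integrated cost is at most $S_G(T,\phi)+(1-\lambda)MT$. The new path tends to $\phi$ as $\lambda\to1$. We may therefore assume that $(v,\phi)\in\mathcal O$ a.e., and prove the lower bound $-\int_0^T\ell\,dt$, where still $\ell=L(v,\phi)$.

Fix a small $\gamma>0$. The theorems of Lusin and Egorov give a compact $\Lambda\subset(0,T)$, whose complement in $[0,T]$ has measure at most $\gamma$, on which:

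* $v,\dot\phi,\ell$ are defined and continuous, $v-\dot\phi\in\mathcal N(\phi)$, and $(v,\phi)\in\mathcal O$;
* $(\phi(t+h)-\phi(t))/h\to\dot\phi(t)$ uniformly as $h\downarrow0$;
* $\delta_R(h,\phi(t))\to0$ uniformly, for each integer $R$.

Egorov's theorem applies to the continuous parameter $h$ because these quantities are continuous in $h>0$. Since $\beta(v(t),\phi(t))=\dot\phi(t)$ and $\Lambda$ is compact, the set $\mathcal E=\{(v(t),\phi(t)):t\in\Lambda\}$ is uniform. Take $\rho$ from Lemma 4 for $\mathcal E$ and $\gamma$.

For small $h\le\gamma$, put $t_1=\min\Lambda$ and $t_{l+1}=\min(\Lambda\cap[t_l+h,T])$, and let $t_q$ be the last point so defined. The intervals $[t_l,t_l+h)$ are disjoint, lie in $[0,T]$, and cover $\Lambda$. Thus $qh\le T$, and the gaps they leave have total length at most $\gamma$. Their union lies in the $h$-neighborhood of $\Lambda$, whose measure tends to that of $\Lambda$. Since $\ell$ is continuous on $\Lambda$, for small $h$

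$$h\sum_l\ell(t_l)\le\int_0^T\ell\,dt+\gamma.\tag{5.3}$$

For $l=1,\dots,q$ we require the algorithm to perform a *connection*, which brings it near $\phi(t_l)$, followed by a *drive*, which consists of $N$ steps satisfying $\Gamma(\cdot,N,v(t_l),\eta)$. Below, the constants in $O(\gamma)$ depend only on $K,T,c,\theta,p$.

*Part 3. Connections in Case 2.* Fix $h\le\rho$, independent of $\epsilon$, so small that (5.3) holds, that Lemma 3(a) applies with $\zeta=\gamma$, and that
$$|\phi(t+h)-\phi(t)-h\dot\phi(t)|\le\gamma h\qquad(t\in\Lambda).$$
Take $\sigma\le\min(\rho,\gamma)$ as in Lemma 3(a), and put $\eta=\sigma$ and $N=\lfloor h/\epsilon\rfloor$.

The $l$th connection is the move of Lemma 5, stopped on first coming within $\sigma$ of $\phi(t_l)$. The following drive ends within $2\gamma h$ of $\phi(t_l+h)$. So the distances to be covered by the connections have deterministic bounds whose sum is at most $K\gamma+2\gamma T+o(1)$. By Lemma 5, the connections use $O(\gamma)/\epsilon$ steps in all. The lower bounds for their conditional probabilities have product at least $e^{-O(\gamma)/\epsilon}$.

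*Part 4. Connections in Case 3.* Take $\eta$ from Lemma 3(b) with $\zeta=\gamma$. Fix $N\ge\max(N_0,1/\gamma)$ large enough for that lemma, and put $h=N\epsilon$. For small $\epsilon$, (5.3) holds, $h$ and $2\theta\epsilon$ are at most $\min(\rho,\gamma)$, and
$$|\phi(t+h)-\phi(t)-h\dot\phi(t)|\le\theta\epsilon/4\qquad(t\in\Lambda).$$

The $l$th connection follows a chain, as in Lemma 6, and ends within $2\theta\epsilon$ of $\phi(t_l)$. For $l\ge2$, Lemma 3(b) supplies a chain with at most $\gamma N$ links from the end of the previous drive to $\phi(t_{l-1}+h)$. We continue it along $\phi$ to $\phi(t_l)$. For $l=1$, Theorem 1 supplies a curve of length $o(1)$ from $X_0$ to $x$. We take a chain along this curve and then along $\phi$.

The total number of links is at most
$$q\gamma N+\frac{K\gamma}{\theta\epsilon}+q+\frac{o(1)}\epsilon=\frac{O(\gamma)}\epsilon,$$
because $qN\le T/\epsilon$ and $N\ge1/\gamma$. By Lemma 6, the connections satisfy the same bounds on steps and probability as in Part 3.

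*Part 5. Conclusion.* Condition successively, using Lemma 4 for the drives and then (5.3). For small $\epsilon$, all the moves succeed with probability at least
$$\exp\Big(-\frac1\epsilon\Big[\int_0^T\ell\,dt+O(\gamma)\Big]\Big).$$
On this event the $l$th drive begins at an interpolated time $t_l+O(\gamma)$, at a point within $\gamma$ of $\phi(t_l)$. Every $t\in[0,T]$ is within $2\gamma$ of some $t_l$, and both paths are $2K$-Lipschitz. Hence $\|x^\epsilon-\phi\|=O(\gamma)$. Let $\gamma\to0$. Q.E.D.

We can now state the main result.

**Theorem 5.** *(a) In each of Cases 1, 2 and 3, $S_G$ is an action functional for (1.1).*

*(b) If the compact set $G$ is not regular, there is an algorithm satisfying (A1), (A2), (A4) and (A5), with deterministic initial points $X_0^\epsilon\to x$, for which the upper bound in (2.5) fails.*

*Thus $S_G$ is an action functional for every algorithm satisfying (A2), (A4) and (A5) if and only if $G$ is Clarke regular.*

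**Proof.** Part (a) combines Theorems 2, 3 and 4.

For (b), there are $x_k\to x$ and $v_k\in\mathcal N(x_k)$ with $v_k\to v\notin\mathcal N(x)$. We may assume that

$$\Pi_G(x_k+\epsilon v_k)=\{x_k\}\quad\text{for }\epsilon<\epsilon_k,\text{ where }\epsilon_k>0.\tag{5.4}$$

Indeed, let $\nu\in\mathcal N(y)$ and $y_h\in\Pi_G(y+h\nu)$. Then $|y_h-y|^2\le2h\nu\cdot(y_h-y)$, so $y_h-y=o(h)$. Hence $\nu_h=(y+h\nu-y_h)/h\to\nu$, and $y_h$ is the only point of $G$ nearest to $y_h+\epsilon\nu_h$ for $\epsilon<h$. A small change of each pair $(x_k,v_k)$ therefore gives (5.4).

Since $\mathcal N(x)$ is closed, we may also assume that the $x_k$ are distinct and different from $x$. By Tietze's theorem there is a continuous $f:G\to R^d$ with $f(x_k)=v_k$ and $f(x)=v$. After rescaling the vectors, $|f|\le1$.

Let the $\xi_j$ be i.i.d., equal to $0$ with probability $1-\pi$ and otherwise uniform on the ball of radius $5$. Put $Y_j=f(X_j)+\xi_j$. The four assumptions hold, with $\theta=1$, $p=5^{-d}\pi$ and
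$$H(\alpha,y)=\alpha\cdot f(y)+\log Ee^{\alpha\cdot\xi_0}\le\alpha\cdot f(y)+\log(1+\pi e^{5|\alpha|}).$$
Choose a unit vector $u\in\mathcal T(x)$ with $a=u\cdot v>0$. Taking $\alpha=-\frac15\log(1/\pi)\,u$ gives
$$L(\nu,x)\ge\frac a5\log\frac1\pi-\log2\qquad(\nu\in\mathcal N(x)).$$
Fix $\pi<1/2$ so small that $L_G(0,x)>1$.

Start the algorithm at $x_{k(\epsilon)}$, where $k(\epsilon)\to\infty$ so slowly that $\epsilon<\epsilon_{k(\epsilon)}$. By (5.4), $x^\epsilon$ is constant on $[0,T]$ with probability at least $2^{-T/\epsilon-1}$. The constant paths form a closed set, and (2.5) would bound its exponent above by $-TL_G(0,x)<-T$. This is a contradiction. Q.E.D.

## VI. Mean Escape Time

Let $D$ be relatively open in $G$, let $x^*\in D$, and put
$$\tau_D^\epsilon=\epsilon\min\{j:X_j\notin D\},\qquad V=\inf\{S_G(T,\phi):T>0,\ \phi(0)=x^*,\ \phi(T)\notin D\}.$$
A path on $[0,\infty)$ is *free* if its action vanishes on every $[0,T]$. The argument below follows the classical scheme of [17], with Theorem 1 providing local controllability.

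**Theorem 6.** *Assume Case 2 or 3, and let $X_0^\epsilon\to x\in D$ and $V<\infty$. Suppose that $G\setminus D$ is the closure of $G\setminus\bar D$, that every free path starting in $\bar D$ converges to $x^*$, and that no path of zero action starting at $x$ leaves $D$. Then*
$$\lim_\epsilon\epsilon\log E\tau_D^\epsilon=V.$$

**Proof.** We use two observations. First, by Theorem 1 and (4.3), each point of $G$ is joined to and from all nearby points at small cost.

Second, take any $\epsilon_k\to0$, times $m_k$, and events $B_k\in\mathcal F_{m_k}$ of positive probability. After shrinking $B_k$ and passing to a subsequence, $X_{m_k}$ converges uniformly on $B_k$ to some point $y$. The algorithms shifted by $m_k$ and conditioned on $B_k$ satisfy the same assumptions. So they satisfy (2.5) with initial point $y$.

*Part 1.* Fix $\gamma>0$. We claim that there is $T$ such that, for small $\epsilon$ and all $m$, the conditional probability of leaving $D$ within time $T$ is at least $e^{-(V+\gamma)/\epsilon}$ on $\{X_m\in D\}$.

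If not, apply the second observation to counterexamples with $T_k\to\infty$. The limit point $y$ lies in $\bar D$. The upper bound for the whole path space, Theorem 2 and a diagonal argument give a free path from $y$. Follow it until it is near $x^*$, and then move to $x^*$. Continue along a nearly optimal path to $G\setminus D$, and then move into $G\setminus\bar D$. The total action can be made less than $V+\gamma$, so the lower bound in (2.5) gives a contradiction.

The claim yields $E\tau_D^\epsilon\le(T+1)e^{(V+\gamma)/\epsilon}$.

*Part 2.* Choose an open neighborhood $U$ of $x^*$ in $G$ whose points are reached from $x^*$ at cost at most $\gamma$. No free path stays in $\bar D\setminus U$. By Theorem 2, the least cost of staying there for some fixed time is positive. Hence there is $T\ge1$ such that staying there on $[0,T]$ costs at least $V$.

Let $F_\delta$ be the closed set of paths on $[0,T+2]$ that are in $G\setminus D$ at some $t\in[T,T+2]$ and remain within $\delta$ of $\bar D$ on $[0,t]$. A path in $F_0$ has action at least $V-\gamma$, whether or not it visits $U$ during $[0,T]$. By compactness of the level sets, $\inf_{F_\delta}S_G\ge V-2\gamma$ for some $\delta>0$.

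The second observation makes the upper bound for $F_\delta$ uniform in the starting time. Thus, for small $\epsilon$ and all $m$,
$$P\{\tau_D^\epsilon-m\epsilon\in[T,T+2]\}\le e^{-(V-3\gamma)/\epsilon}.$$
It follows that $P\{T\le\tau_D^\epsilon\le T+s\}\le(s+1)e^{-(V-3\gamma)/\epsilon}$. Also $P\{\tau_D^\epsilon\le T\}\to0$, by Theorems 2 and 3 and the hypothesis on $x$. This last fact settles the case $V=0$. If $V>4\gamma$, take $s=e^{(V-4\gamma)/\epsilon}$ to get $P\{\tau_D^\epsilon>s\}\to1$. Let $\gamma\to0$. Q.E.D.

## VII. Remarks and Examples

**7.1. The Osgood condition.** Let $\omega$ be a concave modulus with $\int_0^1ds/\omega(s)<\infty$. Let $G$ be a compact planar domain which near the origin is
$$\Big\{x_2\ge-\int_0^{|x_1|}\omega(s)\,ds\Big\},$$
and whose unit normal has modulus of continuity $O(\omega)$ everywhere. Take $Y_j\equiv(0,-1)$. The inequalities in (A3) hold with a multiple of $\omega$.

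On the right half of the boundary near the origin, free motion obeys $\dot x_1=\omega(x_1)/(1+\omega(x_1)^2)$. This equation has two distinct solutions starting at $0$, and both have zero action. With a fixed rule for ties the algorithm is deterministic, so it cannot be close to both, and the lower bound fails. Hence neither the integral condition in Case 1 nor (A4) in Case 2 can be omitted.

**7.2. Tangent branches.** Let $G$ be the union of the curves $(s,0)$ and $(s,s^2)$, $0\le s\le1$. This variant of [12, Example 3.7] is regular but not quasiconvex. Let the $Y_j$ be i.i.d. and uniform on $\{(1,1),(-1,1),(0,-1/10)\}$. Then (A2) and (A4) hold.

For $\epsilon<1/2$, the set consisting of the parabola and the points $(s,0)$ with $s^2\le\epsilon/5$ is invariant. To check this, let $(s,y)$ belong to it, and suppose that the next iterate is $(t,0)$ with $t>0$. After an upward step, comparison with the point $(t,t^2)$ would require $t^2\ge2(y+\epsilon)$. But
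$$t^2\le(s+\epsilon)^2\le2y+2\epsilon/5+2\epsilon^2<2(y+\epsilon).$$
After a downward step $t=s$, and either $y=0$ or $|s^2-\epsilon/10|\le\epsilon/10$. In both cases $t^2\le\epsilon/5$.

So the algorithm started at the origin cannot follow the path $(rt,0)$, although that path has finite action for small $r$. Hence neither quasiconvexity in Case 2 nor (A5) in Case 3 can be omitted.

**7.3. Reentrant corners.** At a nonregular point it can happen that no functional determined by $G$ and $H$ works. Let $G$ coincide with $\{x_2\ge-|x_1|\}$ near the origin, and start at $\epsilon(-1,-1)$. Take $\xi_j$ as in the proof of Theorem 5, but with radius $6$, and compare
$$Y_j=\big(\tfrac32(-1)^j,-\tfrac12\big)+\xi_j\qquad\text{and}\qquad Y_j'=\big(0,-\tfrac12\big)+\xi_j.$$
Both satisfy (A2), (A4) and (A5), with the same $H$.

While $\xi_j=0$, the first algorithm alternates between the points $\epsilon(\pm1,-1)$. So it stays near the origin on $[0,T]$ with probability at least $(1-\pi)^{T/\epsilon+1}$. For the second algorithm, each step with $\xi_j=0$ near the origin lowers $x_2$ by at least $\epsilon/4$. To stay there it needs a fixed positive fraction of the $\xi_j$ to be nonzero, and the exponential cost of this tends to infinity as $\pi\to0$. For small $\pi$, the two algorithms therefore assign different costs to the constant path.

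## References

[1] Dupuis, P. and H.J. Kushner, "Asymptotic behavior of constrained stochastic approximations via the theory of large deviations," LCDS Report 85-12, Brown University, 1985; Probab. Theory Related Fields, 75 (1987), 223–244.

[2] Dupuis, P., "Large deviations analysis of reflected diffusions and constrained stochastic approximation algorithms in convex sets," Stochastics, 21 (1987), 63–96.

[3] Dupuis, P., "Large deviations analysis of some recursive algorithms with state dependent noise," Ann. Probab., 16 (1988), 1509–1536.

[4] Hult, H., A. Lindhe, P. Nyquist and G.-J. Wu, "A weak convergence approach to large deviations for stochastic approximations," arXiv:2502.02529.

[5] Azizian, W., F. Iutzeler, J. Malick and P. Mertikopoulos, "What is the long-run distribution of stochastic gradient descent? A large deviations analysis," arXiv:2406.09241.

[6] Anderson, R.F. and S. Orey, "Small random perturbation of dynamical systems with reflecting boundary," Nagoya Math. J., 60 (1976), 189–216.

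[7] Kobylanski, M., "Large deviations principle by viscosity solutions: the case of diffusions with oblique Lipschitz reflections," arXiv:1012.2581.

[8] Ren, J., S. Xu and X. Zhang, "Large deviations for multi-valued stochastic differential equations," arXiv:0912.5271.

[9] Davis, D., D. Drusvyatskiy, S. Kakade and J.D. Lee, "Stochastic subgradient method converges on tame functions," arXiv:1804.07795.

[10] Cornet, B., "Existence of slow solutions for a class of differential inclusions," J. Math. Anal. Appl., 96 (1983), 130–147.

[11] Hauswirth, A., S. Bolognani and F. Dörfler, "Projected dynamical systems on irregular, non-Euclidean domains for nonlinear optimization," arXiv:1809.04831.

[12] Lewis, A.S., A. Nicolae and T. Tian, "Local geometry of feasible regions via smooth paths," arXiv:2408.06984.

[13] Dupuis, P. and R.S. Ellis, "The large deviation principle for a general class of queueing systems I," Trans. Amer. Math. Soc., 347 (1995), 2689–2751.

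[14] Rockafellar, R.T. and R.J-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[15] Ioffe, A.D., "On lower semicontinuity of integral functionals I," SIAM J. Control Optim., 15 (1977), 521–538.

[16] Dembo, A. and O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, New York, 1998.

[17] Freidlin, M.I. and A.D. Wentzell, Random Perturbations of Dynamical Systems, Springer, Berlin, 1984.
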